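# The Sharp Sparsity–Dimension Boundary for Debiased Online Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased online expectile regression is known to be asymptotically normal when the number $s$ of nonzero coefficients is below $N^{1/4}$ and the inverse Hessian has sparse rows. This paper determines how large $s$ can be. Let $s=N^\sigma$, let the dimension be $p=N^\pi$ with $\pi<1$, and let the conditional error density be Hölder of order $\alpha\ge1/2$. We find an explicit exponent $\sigma_*(\alpha,\pi)$. Below it, every linear contrast has an asymptotically normal estimator with the usual sandwich variance, and the inverse Hessian may be dense. Above it, at any expectile level other than $1/2$, no estimator of a coefficient is uniformly root-$N$ consistent, even offline. For Lipschitz densities, $\sigma_*=\min\{2/3,\max(5/2-2\pi,\,5/8)\}$. Thus covariates with zero coefficients can make root-$N$ inference impossible although $p\ll N$. In this Lipschitz case the whole boundary is reached in one pass over the stream, with $O(p)$ storage and linear time when $\pi\le15/16$.

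## 1. Introduction

Expectile regression (ER), due to Newey and Powell (1987), is the least-squares counterpart of quantile regression. For $\tau\in(0,1)$, put
$$w(u)=|\tau-\mathbf 1\{u<0\}|,\qquad \psi(u)=w(u)u .$$
The conditional $\tau$-expectile of $y$ given $x$ is the root $e$ of $\mathbb E[\psi(y-e)\mid x]=0$. Unless $\tau=1/2$, the function $\psi$ has a kink, so the curvature of this equation depends on an unknown conditional density.

Sparse ER was studied by Gu and Zou (2016). Li et al. (2024) adapted the debiasing method of Zhang and Zhang (2014) and van de Geer et al. (2014) to it. For streaming data, Han et al. (2024) gave a one-pass debiased estimator with $O(p)$ storage in generalized linear models, and Weng et al. (2026) treated quantile regression with many batches. These are first-order corrections. Their remainder bounds are at best quadratic in the error of the initial estimator, which limits them to $s\lesssim N^{1/2}$.

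The closest work is Cao and Wang (2026), who prove asymptotic normality of a debiased online ER estimator called DeCOER. They require $s^2\log p=o(N^{1/2})$ and sparse rows of the inverse Hessian. They also assume four properties of the algorithm itself, their Conditions C8 and C11–C13.

Higher-order corrections can pass $N^{1/2}$ in other problems. Taylor expansions evaluated on independent samples appear in Robins et al. (2008), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Higher-order orthogonal moments are developed by Mackey et al. (2018), Bonhomme et al. (2026) and Chetverikov et al. (2026). Lin et al. (2024) reach $p\approx N^{2/3}$ with the jackknife, for estimating functions with three derivatives. For a functional of smoothness $r$, the familiar critical exponent is $1-1/r$. We use these ideas and claim neither them nor that exponent as new. The new finding is that $1-1/r$ is only one piece of the answer for sparse ER. The rest depends jointly on $s$ and $p$.

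The contributions are as follows.

1. We construct a one-pass estimator with $O(p)$ storage that is asymptotically normal far beyond $s=N^{1/4}$ (Theorem 1). It allows any batch sizes and a dense inverse Hessian, and nothing is assumed about its iterates. A projected version reaches the exponent $\sigma_*$ (Theorem 2).
2. We prove that no estimator passes $\sigma_*$, for every $\alpha\ge1/2$ and every $\pi<1$. For $\alpha\le1$ we also obtain the minimax rate beyond the boundary (Theorem 4).
3. As a complement, we show that a standard first-order argument raises $N^{1/4}$ to $N^{1/2}$ when $p\gg N$ (Theorem 3).

For Lipschitz densities the result reads as follows.

| Dimension $p=N^\pi$ | Sharp sparsity exponent | One-pass storage used |
|---|---|---|
| $\pi<2/3$ | no sparsity needed | $O(p)$ |
| $2/3\le\pi\le11/12$ | $2/3$ | $O(p)$ |
| $11/12\le\pi\le15/16$ | $5/2-2\pi$ | $O(p)$ |
| $15/16<\pi<1$ | $5/8$ | $O(p^2)$, exponential time |

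The range $\pi<1$ is natural for streams, since a $p\times p$ summary such as that of DeCOER is smaller than the raw data only when $p\lesssim N$.

Section 2 introduces the model and the exponents. Sections 3 and 4 define the estimators. Section 5 gives their large-sample properties, Section 6 the lower bound, and Section 7 a discussion. All proofs are in Appendix A.

## 2. Preliminary

The observations are independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ with
$$y=x^\top\beta_0+\epsilon,\qquad \mathbb E[\psi(\epsilon)\mid x]=0 .$$
The target is $\mu_0=a^\top\beta_0$ for a given unit vector $a$. Define
$$\Sigma=\mathbb E[w(\epsilon)xx^\top],\qquad \theta=\Sigma^{-1}a,\qquad \phi=(\theta^\top x)\psi(\epsilon),\qquad \Omega=\mathbb E\phi^2 .$$
When $a$ is the $j$-th coordinate vector, $\Omega$ is the variance $\Omega_{jj}$ of Cao and Wang (2026).

Let $\alpha\ge0$ be the smoothness of the conditional error density $f(\cdot\mid x)$, where $\alpha=0$ means that it is only bounded. Put
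$$r=2+\alpha,\qquad L=\lceil r\rceil-1,\qquad \gamma=2\tau-1,\qquad \underline\tau=\min(\tau,1-\tau).$$
Near zero, the function $g_x(t)=\mathbb E[\psi(\epsilon+t)\mid x]$ satisfies
$$g_x(0)=0,\qquad g_x'(t)=\mathbb E[w(\epsilon+t)\mid x],\qquad g_x''(t)=\gamma f(-t\mid x).\tag{1}$$
Let $\tilde\beta$ be a pilot estimator, and write $\Delta=\beta_0-\tilde\beta$ and $t=x^\top\Delta$. Taylor's formula gives
$$0=\sum_{k=0}^L\frac{(-t)^k}{k!}g_x^{(k)}(t)+O(|t|^r).\tag{2}$$

To use the terms with $k\ge2$, we estimate $g_x^{(k)}$ with a kernel of bandwidth $h$ and replace each factor $\Delta$ by an independent, nearly unbiased estimate. The vector $\Delta$ has length about $(s/N)^{1/2}$, but its estimates are dense and have length about $(p/N)^{1/2}$. The $k$-th term therefore has bias of order $(s/N)^{k/2}h^{r-k}$ and variance of order $(p/N)^kh^{3-2k}$ per observation. This trade-off, and an alternative described in Section 4.2, lead to
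$$\sigma_k=1-\frac1k+\frac{2(r-k)}{2k-3}(1-\pi),\qquad \bar\sigma_k=1-\Big\{k+\frac{2(r-k)}{2r-3}\Big\}^{-1},\qquad 2\le k\le L .$$
With empty minima ignored, define
$$\sigma_{\rm lin}=\min\Big\{1-\frac1r,\ \min_k\sigma_k\Big\},\qquad \sigma_*=\min\Big\{1-\frac1r,\ \min_k\max(\sigma_k,\bar\sigma_k)\Big\}.\tag{3}$$
Equivalently, let $s=N^\sigma$ and $p=N^\pi$, and set
$$\mathcal B_*=\Big(\frac sN\Big)^{r/2}+\sum_{k=2}^L\Big(\frac sN\Big)^{k/2}\Big(\frac{\min\{s,(p/s)^k\}}N\Big)^{\frac{r-k}{2r-3}} .\tag{4}$$
Comparing exponents shows that $\sqrt N\mathcal B_*$ decays polynomially if $\sigma<\sigma_*$ and grows polynomially if $\sigma>\sigma_*$.

## 3. Higher-Order Debiased Online Expectile Regression

### 3.1 Model Framework

The inputs are $\alpha$, a sparsity bound $s$, and the constant $M$ of Section 5. The method uses only the order of the observations, so batch boundaries play no role.

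Divide the stream into stages $\{i:m\le i<2m\}$, for $m=1,2,4,\dots$. Each stage trains a few vectors from scratch, and these are used to score the observations of the next stage.

For training, put $J=\lceil\log^2m\rceil$ and cut the stage into $5L^LJ$ blocks of equal size $n$, discarding any remainder. Stages too short for this return zero vectors. Each occurrence of $\mathbb P_n$ below denotes an average over a block not used before.

The pilot is computed by iterative hard thresholding. Let $\mathcal H_{s'}$ keep the $s'$ entries of largest magnitude, where $s'=\min(p,C_0s)$ and $C_0=\lceil M^4/\underline\tau^2\rceil$. Set
$$b_0=0,\qquad b_{j+1}=\mathcal H_{s'}\big(b_j+M^{-1}\mathbb P_n[x\psi(y-x^\top b_j)]\big),\qquad \tilde\beta=b_J .\tag{5}$$
Write $\tilde\epsilon=y-x^\top\tilde\beta$.

### 3.2 The Corrected Score

Fix a smooth kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le L$. Let $K_h(u)=K(u/h)/h$, and define
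$$\psi_0=\psi,\qquad\psi_1=-w,\qquad \psi_k=\frac{(-1)^k\gamma}{k!}K_{h_k}^{(k-2)},\quad h_k=\Big(\frac{p\log^4m}{n}\Big)^{\frac k{2k-3}}\quad(k\ge2).\tag{6}$$
Section 4 constructs an estimate $\hat\theta$ of $\theta$ and estimates $D^{(1)},\dots,D^{(L)}$ of $\Delta$, all independent given $\tilde\beta$. An observation of the next stage receives the score
$$\xi=a^\top(\tilde\beta+D^{(1)})+\sum_{k=0}^L(\hat\theta^\top x)\,\psi_k(\tilde\epsilon)\prod_{j=1}^kx^\top D^{(j)} .\tag{7}$$
At time $N$, let $m_0$ be the least power of two not below $N/\log N$, and let $\mathcal I=\{m_0,\dots,N\}$. The estimator and its variance estimate are
$$\hat\mu=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\xi_i,\qquad \hat\Omega=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}(\xi_i-\hat\mu)^2 .$$
The horizon $N$ need not be known in advance.

## 4. Online Estimation of the Correction Terms

### 4.1 Inverse Hessian Products

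For a vector $V$, define $\mathrm{Solve}(V)=z_J$, where
$$z_0=0,\qquad z_{j+1}=z_j+M^{-1}\big(V-\mathbb P_n[w(\tilde\epsilon)\,x\,(x^\top z_j)]\big).\tag{8}$$
This is a stochastic Neumann series, as in Agarwal et al. (2017). Set $\hat\theta=\mathrm{Solve}(a)$.

Next let $D_0=0$. Given independent copies $D_d^{(1)},\dots,D_d^{(L)}$ of $D_d$, each built from its own blocks, put
$$D_{d+1}=\mathrm{Solve}(V_d),\qquad V_d=\mathbb P_n\Big[x\Big\{\psi(\tilde\epsilon)+\sum_{k=2}^L\psi_k(\tilde\epsilon)\prod_{j=1}^kx^\top D_d^{(j)}\Big\}\Big].\tag{9}$$
The vectors $D^{(j)}$ in (7) are independent copies of $D_{L-1}$.

The recursion has fixed size and forms no matrix. The estimator therefore stores $O(p+\log\log N)$ numbers and uses $O(Np)$ operations.

### 4.2 Projected Corrections

When $p$ is close to $N$, the bandwidths in (6) are too large. A smaller bandwidth can be used if the estimated derivative is first replaced by a multilinear form of bounded norm that fits it in sparse directions. The norm of a multilinear map is its supremum over unit vectors, and $F[v^k]$ means $F[v,\dots,v]$.

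Choose a set $\mathcal K\subset\{2,\dots,L\}$. For $k\in\mathcal K$, use the bandwidth $\bar h=(s\log^3m/n)^{1/(2r-3)}$ to form
$$\hat G_k(v)=\mathbb P_n\big[(\hat\theta^\top x)\psi_k(\tilde\epsilon)(v^\top x)^k\big].$$
If $k\ge3$, replace the summands with $|v^\top x|>\log m$ by zero. Let $\mathcal N$ be a minimal $m^{-1}$-net of the unit vectors with at most $s+s'$ nonzero entries. Let $\hat F_k$ minimize
$$\max_{v\in\mathcal N}\big|F[v^k]-\hat G_k(v)\big|$$
over $k$-linear forms with $\|F\|\le C_1\|\hat\theta\|$, where $C_1$ is the constant in Lemma 2.

The *projected estimator* replaces the $k$-th summand of (7) by $\hat F_k[D^{(1)},\dots,D^{(k)}]$ for each $k\in\mathcal K$. The recursion (9) is unchanged. The function $\hat G_2$ is determined by one running $p\times p$ matrix. For $k\ge3$, which can occur only if $\alpha>1$, a block of raw data is kept.

## 5. Large Sample Properties and Statistical Inference

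The law of $(x,y)$ may change with $N$, while $\tau$, $\alpha$ and $M\ge2$ are fixed. Positive constants $c,C$ do not depend on $N$ or on this law. We write $\|\cdot\|$ for Euclidean and operator norms, $\ell=\log N$, and $A\prec B$ if $A\le N^{-c}B$ for some $c>0$ and all large $N$.

- **(C1)** The observations are i.i.d., $\mathbb E[\psi(\epsilon)\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le M$.
- **(C2)** On $[-1/M,1/M]$, the conditional law of $\epsilon$ has a density bounded by $M$. If $\alpha>0$, its derivatives up to order $L-2$ are bounded by $M$ there, and the derivative of order $L-2$ is Hölder with exponent $r-L$ and constant $M$.
- **(C3)** $\|\beta_0\|_0\le s$ with $1\le s\le p$, and $\|\beta_0\|\le N^M$.
- **(C4)** The eigenvalues of $\mathbb E[xx^\top]$ lie in $[1/M,M]$.
- **(C5)** $\mathbb E\exp\{(v^\top x)^2/M^2\}\le2$ for every unit vector $v$.
- **(C6)** $s\le N^\sigma$ and $p\le N^\pi$, for constants $0<\sigma\le\pi<1$.
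- **(C7)** $\Omega\ge1/M$, and the $\phi_i$ satisfy the Lindeberg condition.

Theorem 3 also allows (C5) to be replaced by

- **(C5′)** $\|x\|_\infty\le M$ and $\|\theta\|_1\le M$.

Conditions (C1), (C5′) and (C7) correspond to assumptions of Cao and Wang (2026). With $\alpha=0$, (C2) is weaker than their density condition, and with $\alpha>0$ it asks for more smoothness. Theorem 4 shows how much smoothness is needed. Condition (C4) is stronger than their restricted eigenvalue condition, and (C5) neither implies nor follows from bounded coordinates.

The lemmas concern one training stage with $N/(2\ell)\le m\le N$, so that $n=N^{1-o(1)}$, and hold for large $N$.

**Lemma 1.** *Assume (C1), (C3), (C4), and either (C5) or (C5′). If $s\log^2(2p)=o(n)$, then $\mathbb E\|\Delta\|^2\le Cs\log^2(2p)/n$.*

Put $\delta=(s\ell^3/n)^{1/2}$ and $\rho=(p\ell^3/n)^{1/2}$. Under (C6) we have $\delta\le\rho\prec1$, and Lemma 1 gives $\mathbb P(\|\Delta\|>\delta)\le C/\ell$. Lemmas 2–4 assume (C1)–(C6) and are conditional on a pilot with $\|\Delta\|\le\delta$. Define
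$$T_k[v_1,\dots,v_k]=\mathbb E\Big[x\,\psi_k(\tilde\epsilon)\prod_{j=1}^kx^\top v_j\Big],\qquad H=-T_1,\qquad \mathcal B(h)=\delta^r+\sum_{k=2}^L\delta^kh_k^{r-k}.$$
Bandwidths are called admissible if $N^{-2}\le h_k\prec1$. Those in (6) are admissible, and so is $\bar h$.

**Lemma 2.** *For any admissible bandwidths:*

- *(a) $\|T_k\|\le C_1$ for $1\le k\le L$, where $C_1$ depends only on $\alpha,M,K$, and $\|H-\Sigma\|\le C\delta$;*
- *(b) $\mathbb E[\psi_k(\tilde\epsilon)^2\prod_{j=0}^k(x^\top v_j)^2]\le Ch_k^{3-2k}$ for $k\ge2$ and unit vectors $v_j$;*
- *(c) $\|\sum_{k=0}^LT_k[\Delta^k]\|\le C\mathcal B(h)$.*

**Lemma 3.** *With the bandwidths (6),*
$$\|\mathbb E\hat\theta-H^{-1}a\|\le N^{-r},\qquad\|\mathrm{Cov}\,\hat\theta\|\le C/n,$$
*and for $0\le d\le L-1$,*
$$\|\mathbb ED_d-\Delta\|\le C\{\mathcal B(h)+\delta^{d+1}\},\qquad\|\mathrm{Cov}\,D_d\|\le C/n .$$

Let $\mathcal T$ denote the training data, and put $R=\xi-\mu_0-\phi$ and $\bar R=\mathbb E[R\mid\mathcal T]$.

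**Lemma 4.** *Let (9) use the bandwidths $h_k$ of (6). Let the score use admissible bandwidths $\tilde h_k$, with $\tilde h_k=\bar h$ for $k\in\mathcal K$, where $\mathcal K$ may be empty. Then*
$$\mathbb E\bar R^2\le C\Big\{\frac{\rho^2}n+\mathcal B(\tilde h)^2+\delta^2\mathcal B(h)^2\Big\},\qquad \mathbb E\,\mathrm{Var}(R\mid\mathcal T)\le C\Big\{\rho^2+\sum_{k\ge2,\,k\notin\mathcal K}\rho^{2k}\tilde h_k^{3-2k}\Big\}.$$

Lemma 2 is the averaged form of (2). Lemma 3 shows that the dense vectors fluctuate by only $n^{-1/2}$ in each fixed direction, which is why $\theta$ need not be sparse. Lemma 4 combines the two.

**Theorem 1.** *Assume (C1)–(C6) with $\alpha\ge0$ and $\sigma<\sigma_{\rm lin}$. The estimator of Sections 3 and 4.1 satisfies*
$$\hat\mu-\mu_0=\frac1N\sum_{i=1}^N\phi_i+o_p(N^{-1/2}).\tag{10}$$
*If (C7) also holds, then*
$$\hat\Omega/\Omega\xrightarrow{p}1,\qquad \sqrt{N/\hat\Omega}\;(\hat\mu-\mu_0)\xrightarrow{d}N(0,1).\tag{11}$$

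**Theorem 2.** *Assume (C1)–(C6) with $\alpha>0$ and $\sigma<\sigma_*$. The projected estimator with $\mathcal K=\{k:\sigma_k\le\sigma\}$ satisfies (10), and under (C7) it satisfies (11).*

**Theorem 3.** *Let $p$ be arbitrary. Assume (C1)–(C4) with $\alpha=0$, and either (C5) or (C5′). Suppose that $\|\theta\|_0\le s_\Theta$ and*
$$s(s+s_\Theta)\log^4(2p)\prec N .$$
*In computing $\hat\theta$, apply $\mathcal H_{\min(p,C_0s_\Theta)}$ after each step of (8). Then (10) holds, and under (C7) so does (11).*

In each case $\hat\mu\pm z_{1-u/2}(\hat\Omega/N)^{1/2}$ is an asymptotic confidence interval of level $1-u$, where $z_{1-u/2}$ is the normal quantile. Its limiting length is the same as that of DeCOER.

From (3), $\sigma_{\rm lin}=\sigma_*=1-1/r$ whenever $\alpha>0$ and $\pi\le1-(2L-3)/(2Lr)$. In particular, no sparsity is needed if $\pi<1-1/r$. For $\alpha=1$ we have $\sigma_2=5/2-2\pi$ and $\bar\sigma_2=5/8$, which gives the table in Section 1.

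## 6. Optimality of the Sparsity Condition

Let $\mathcal P_N$ be the set of laws satisfying (C1)–(C5) with $s=\lfloor N^\sigma\rfloor$ and $p=\lfloor N^\pi\rfloor$. The infimum below is over all estimators based on the full sample.

**Theorem 4.** *Let $\tau\ne1/2$, $\alpha\ge1/2$ and $\sigma_*<\sigma\le\pi<1$, and let $M$ exceed a constant depending only on $\tau$.*

*(a) There is $c>0$ such that, with $r_N=N^{-1/2+c}$,*
$$\liminf_{N\to\infty}\ \inf_{\check\mu}\ \sup_{P\in\mathcal P_N}P\big(|\check\mu-\beta_{01}|\ge r_N\big)\ge\frac12 .\tag{12}$$

*(b) If also $\alpha\le1$, then for every $\varepsilon>0$, (12) holds with $r_N=N^{-\varepsilon}\mathcal B_*$. Moreover, a one-pass estimator has error $O_p(N^\varepsilon\mathcal B_*)$ uniformly over $\mathcal P_N$. Here*
$$\mathcal B_*=\Big(\frac sN\Big)^{1+\alpha/2}+\frac sN\Big(\frac{\min\{s,p^2/s^2\}}N\Big)^{\frac\alpha{2\alpha+1}} .$$

The laws used for (12) have bounded errors, satisfy (C7), and share one known isotropic design. Theorems 2 and 4 together show that $\sigma_*$ is the exact boundary for every $\alpha\ge1/2$ and $\pi<1$.

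The effect of the dimension can be large. For fixed $\alpha\ge1/2$, as $\pi\uparrow1$ the boundary tends to $(4\alpha+1)/(6\alpha+2)$. This is below $2/3$ however smooth the density is, whereas $1-1/r$ approaches one.

For $\pi>1$ and $\sigma>1/2$, uniformly valid intervals of length $O(N^{-1/2})$ already fail to exist in the Gaussian linear model with unknown design covariance (Cai and Guo, 2017). So some restriction on $p$ is necessary in Theorems 1 and 2.

## 7. Conclusion and Discussion

We have replaced the sparsity exponent $1/4$ for online ER by the optimal exponent $\sigma_*(\alpha,\pi)$, with the same limiting variance and without sparsity of the inverse Hessian.

Several limitations remain. The results are sharp in the exponent and do not settle the case $\sigma=\sigma_*$. For $\alpha<1/2$ and $\pi>3/5$, they only place the boundary between $(1+\alpha)/(2+\alpha)$ and $3/5$. The range $\sigma_{\rm lin}\le\sigma<\sigma_*$ is reached by an exponential-time search, and we do not know whether this can be avoided. Finally, the theorems concern new estimators rather than DeCOER itself. Their tuning uses $\alpha$, $s$ and $M$, and we have not studied them numerically.

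## Appendix A. Technical Proofs

A quantity is called *negligible* if it is $O(N^{-C})$ for every $C$. Put $q_0=1-\underline\tau/M^2$. Then $q_0^J$ is negligible.

### A.1 Proof of Lemma 1

Let $g(b)=\mathbb E[x\psi(y-x^\top b)]$. The difference quotients of $\psi$ lie in $[\underline\tau,1]$, and $g(\beta_0)=0$. Hence $g(b)=H_b(\beta_0-b)$ for a symmetric matrix $H_b$ with eigenvalues in $[\underline\tau/M,M]$, and
$$\|b+g(b)/M-\beta_0\|\le q_0\|b-\beta_0\|.\tag{13}$$
The matrices $H$ and $\Sigma$ obey the same eigenvalue bounds.

We use the thresholding argument of Jain et al. (2014). Let $z$ be the vector thresholded at step $j$, and let $S$ be the union of the $s'$ retained coordinates and the support of $\beta_0$. Suppose $s'<p$. Then $\|b_{j+1}-z_S\|^2$ is the sum of the $|S|-s'$ smallest squared entries of $z$ on $S$. Also, $\|z_S-\beta_0\|^2$ is at least the sum of the $|S|-s$ smallest. Since $|S|\le s+s'$,
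$$\|b_{j+1}-z_S\|^2\le\frac{|S|-s'}{|S|-s}\|z_S-\beta_0\|^2\le C_0^{-1}\|z_S-\beta_0\|^2 .$$
If $s'=p$, the left side is zero. Let $\zeta_j$ be the sampling error of the block average in (5). In both cases,
$$\|b_{j+1}-\beta_0\|\le q_1\|b_j-\beta_0\|+C\sqrt s\,\|\zeta_j\|_\infty,\qquad q_1=(1+C_0^{-1/2})q_0<1 .$$

Under either design condition,
$$\mathbb E\|x\|_\infty^2\le C\log(2p),\qquad \mathbb E[\|x\|_\infty^2(v^\top x)^2]\le C\log(2p)\|v\|^2 .\tag{14}$$
Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors $X_i\in\mathbb R^p$ satisfy $\mathbb E\|\sum_iX_i\|_\infty^2\le C\log(2p)\sum_i\mathbb E\|X_i\|_\infty^2$. It follows that
$$\mathbb E[\|\zeta_j\|_\infty^2\mid b_j]\le C\log^2(2p)\,(1+\|b_j-\beta_0\|^2)/n .$$
Thus $e_j=(\mathbb E\|b_j-\beta_0\|^2)^{1/2}$ satisfies
$$e_{j+1}\le\{q_1+o(1)\}e_j+C\{s\log^2(2p)/n\}^{1/2}.$$
Iterate $J$ times and use $e_0\le N^M$. ∎

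### A.2 Proof of Lemma 2

Let $t=x^\top\Delta$, so that $\tilde\epsilon=\epsilon+t$. The event $|t|>1/(2M)$ has probability at most $2e^{-c/\delta^2}$. Also $|\psi_k|\le N^C$ for $k\ge1$, and $|g_x(t)|\le|t|$. By the Cauchy–Schwarz inequality, this event contributes a negligible amount to each expectation in the lemma. We therefore assume $|t|\le1/(2M)$.

For $k=0,1$, we have $\mathbb E[\psi_k(\tilde\epsilon)\mid x]=(-1)^kg_x^{(k)}(t)$. For $k\ge2$, (1) and the moment conditions on $K$ give
$$\mathbb E[\psi_k(\tilde\epsilon)\mid x]=\frac{(-1)^k}{k!}\int K(u)g_x^{(k)}(t-h_ku)\,du=\frac{(-1)^k}{k!}g_x^{(k)}(t)+O(h_k^{r-k}).\tag{15}$$
These conditional means are bounded for $k\ge1$, and $|g_x'(t)-g_x'(0)|\le M|t|$. Part (a) follows from (C5) and Hölder's inequality.

Part (b) follows in the same way from
$$\mathbb E[\psi_k(\tilde\epsilon)^2\mid x]\le Ch_k^{2-2k}\,\mathbb P(|\epsilon+t|\le h_k\mid x)\le Ch_k^{3-2k}.$$

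Finally, (2) and (15) give
$$\Big|\sum_{k=0}^Lt^k\,\mathbb E[\psi_k(\tilde\epsilon)\mid x]\Big|\le C\Big(|t|^r+\sum_{k=2}^L|t|^kh_k^{r-k}\Big).$$
Multiply by $|v^\top x|$ for a unit vector $v$ and take expectations to obtain (c). ∎

### A.3 Proof of Lemma 3

*The solver.* Let $V$ be independent of the blocks used in (8), and let $\hat H_j$ be the block average of $w(\tilde\epsilon)xx^\top$ at step $j$. With $U=I-H/M$, so that $\|U\|\le q_0$,
$$z_j=(I-U^j)H^{-1}V+M^{-1}\sum_{i<j}U^{j-1-i}(H-\hat H_i)z_i .$$
Given $V$, the summands are martingale differences. By (C5), $\mathrm{Var}(v^\top\hat H_iz)\le C\|v\|^2\|z\|^2/n$ for fixed $v,z$. Writing $\nu_j=\mathbb E[\|z_j\|^2\mid V]$, we obtain
$$\|\mathrm{Cov}(z_j\mid V)\|\le\frac Cn\max_{i<j}\nu_i,\qquad \nu_j\le C\|V\|^2+\frac{Cp}n\max_{i<j}\nu_i .$$
Since $p/n\to0$, it follows that $\nu_j\le C\|V\|^2$ for all $j$. Therefore
$$\|\mathbb E\,\mathrm{Solve}(V)-H^{-1}\mathbb EV\|\le N^{-r}\|\mathbb EV\|,\qquad \|\mathrm{Cov}\,\mathrm{Solve}(V)\|\le C\|\mathrm{Cov}\,V\|+\frac Cn\mathbb E\|V\|^2 .\tag{16}$$
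Taking $V=a$ proves the claims about $\hat\theta$.

*The recursion.* The claims about $D_d$ are trivial for $d=0$. Assume them for $d$. Then $\|\mathbb ED_d\|\le C\delta$ and $\mathbb E\|D_d\|^2\le C\rho^2$. For any fixed $k$-linear form $F$ with $k\ge2$,
$$\begin{aligned}\big|\mathbb EF[D_d^{(1)},\dots,D_d^{(k)}]-F[\Delta^k]\big|&\le C\|F\|\,\delta\,\|\mathbb ED_d-\Delta\|,\\ \mathrm{Var}\,F[D_d^{(1)},\dots,D_d^{(k)}]&\le k\|F\|^2\|\mathrm{Cov}\,D_d\|(\mathbb E\|D_d\|^2)^{k-1}\le C\|F\|^2\rho^2/n .\end{aligned}\tag{17}$$
The first line uses independence and telescoping. The second is the Efron–Stein inequality, with $F$ linear in each argument.

By (17) and Lemma 2(a,c),
$$\|\mathbb EV_d-H\Delta\|\le C\mathcal B(h)+C\delta\|\mathbb ED_d-\Delta\|\le C\{\mathcal B(h)+\delta^{d+2}\}.$$
For a unit vector $v$, split the variance of $v^\top V_d$ by conditioning on the copies of $D_d$. Lemma 2(b) and (17) give
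$$\mathrm{Var}(v^\top V_d)\le\frac Cn\Big(1+\sum_{k\ge2}\rho^{2k}h_k^{3-2k}\Big)+\frac{C\rho^2}n\le\frac Cn,$$
because the choice (6) ensures
$$\rho^{2k}h_k^{3-2k}\le C\ell^{-k}.\tag{18}$$
In particular $\mathbb E\|V_d\|^2\le C$. Now (16) and $N^{-r}\le\delta^r$ complete the induction. ∎

### A.4 Proof of Lemma 4

Let $\tilde T_k$ be $T_k$ computed with the bandwidth $\tilde h_k$, and put $F_k=\hat\theta^\top\tilde T_k$. For $k\notin\mathcal K$, set $\hat F_k=F_k$. Lemmas 2 and 3 give $\mathbb E\|\hat\theta-\theta\|^2\le C\rho^2$ and $\mathbb E\|\hat\theta\|^2\le C$.

*The projection error.* Fix $k\in\mathcal K$. Condition on $\hat\theta$ and rescale so that $\|\hat\theta\|=1$. Multiply each summand of $\hat G_k(v)$ by $\mathbf 1\{|\hat\theta^\top x|\le\ell,\ |x^\top\Delta|\le1/(2M)\}$, and call the result $W$. Outside an event of negligible probability, this changes no summand for any $v$. The difference $\mathbb EW-F_k[v^k]$ is negligible.

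For $k=2$, (C2) and (C5) give $\mathbb E|W|^j\le j!\,(C\ell/\bar h)^j\,\bar h$ for all $j\ge2$. For $k\ge3$, we have $|W|\le C\ell^{k+1}\bar h^{1-k}$ and $\mathbb EW^2\le C\bar h^{3-2k}$. Moreover $\log|\mathcal N|\le Cs\ell$ and $\delta^2\prec\bar h$. In both cases Bernstein's inequality and a union bound give, with probability at least $1-N^{-2}$,
$$\max_{v\in\mathcal N}|\hat G_k(v)-F_k[v^k]|\le C\delta\bar h^{3/2-k}\le C\bar h^{r-k}.$$
The last step uses $\delta\asymp\bar h^{r-3/2}$.

The form $F_k$ is feasible in the definition of $\hat F_k$, so $\hat F_k-F_k$ obeys twice this bound on $\mathcal N$. Both forms have norm at most $C_1$, so the bound extends to all $(s+s')$-sparse unit vectors with an added error $C/m\le C\delta$. The vector $\Delta$ is $(s+s')$-sparse. Using the norm bound on the failure event and undoing the rescaling,
$$\mathbb E\{(\hat F_k-F_k)[\Delta^k]\}^2\le C(\delta^k\bar h^{r-k})^2+CN^{-2}.\tag{19}$$

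*The conditional mean.* Taking expectations in (7) and rearranging,
$$\begin{aligned}\bar R={}&(a-H\hat\theta)^\top(D^{(1)}-\Delta)+\hat\theta^\top\sum_{k=0}^L\tilde T_k[\Delta^k]\\&+\sum_{k=2}^L\big(\hat F_k[D^{(1)},\dots,D^{(k)}]-\hat F_k[\Delta^k]\big)+\sum_{k\in\mathcal K}(\hat F_k-F_k)[\Delta^k].\end{aligned}$$
We bound the second moments of the four terms in turn.

1. The two factors are independent, so Lemma 3 gives $C\rho^2/n$.
2. Lemma 2(c) gives $C\mathcal B(\tilde h)^2$.
3. The form $\hat F_k$ is independent of the $D^{(j)}$ and has norm at most $C_1\|\hat\theta\|$. By (17) and Lemma 3 with $d=L-1$, the bound is $C\rho^2/n+C\delta^2\{\mathcal B(h)+\delta^L\}^2$. Here $\delta^{L+1}\le\delta^r\le\mathcal B(\tilde h)$.
4. Use (19) and $N^{-2}\le\rho^2/n$.

*The conditional variance.* Up to a $\mathcal T$-measurable term, $R$ equals
$$(\hat\theta-\theta)^\top x\,\psi(\epsilon)+(\hat\theta^\top x)\{\psi(\tilde\epsilon)-\psi(\epsilon)\}+\sum_{k\ge1,\,k\notin\mathcal K}(\hat\theta^\top x)\psi_k(\tilde\epsilon)\prod_{j=1}^kx^\top D^{(j)} .$$
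The first two terms and the term $k=1$ have second moments at most $C\rho^2$, since $\psi$ is 1-Lipschitz and $|\psi_1|\le1$. By Lemma 2(b) and independence, a term with $k\ge2$ has second moment at most $C\rho^{2k}\tilde h_k^{3-2k}$. ∎

### A.5 Proof of Theorems 1 and 2

The set $\mathcal I$ meets $O(\log\ell)$ stages, so all their pilots satisfy $\|\Delta\|\le\delta$ with probability $1-O(\ell^{-1}\log\ell)$.

Suppose that, given any such pilot, $\mathbb E\bar R^2\le\eta_1^2$ and $\mathbb E\,\mathrm{Var}(R\mid\mathcal T)\le\eta_2^2$. Within a stage the $R_i$ are i.i.d. given $\mathcal T$. Their sum, restricted to the event that the pilot of that stage is good, has second moment at most $N^2\eta_1^2+N\eta_2^2$. Adding over stages,
$$\frac1{|\mathcal I|}\sum_{\mathcal I}R_i=O_p\{(\eta_1+\eta_2N^{-1/2})\log\ell\},\qquad\frac1{|\mathcal I|}\sum_{\mathcal I}R_i^2=O_p(\eta_1^2+\eta_2^2).\tag{20}$$

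Next,
$$\delta^kh_k^{r-k}\le N^{-\frac12-\frac k2(\sigma_k-\sigma)+o(1)},\qquad \delta^k\bar h^{r-k}\le N^{-\frac{1-\sigma}{2(1-\bar\sigma_k)}+o(1)},$$
and $\delta^r\prec N^{-1/2}$ when $\sigma<1-1/r$.

In Theorem 1 these bounds give $\mathcal B(h)\prec N^{-1/2}$, and $\tilde h=h$. In Theorem 2 we have $\sigma<\sigma_k$ for $k\notin\mathcal K$ and $\sigma<\bar\sigma_k$ for $k\in\mathcal K$, so $\mathcal B(\tilde h)\prec N^{-1/2}$. Since $2(r-k)<2r-3$, we also have $\delta\le C\bar h^{r-k}$, and hence $\delta\mathcal B(h)\le C\mathcal B(\tilde h)$.

In both cases Lemma 4 and (18) allow $\eta_1\prec N^{-1/2}$ and $\eta_2=C/\ell$. The two averages in (20) are then $o_p(N^{-1/2})$ and $o_p(1)$.

The means of $\phi_i$ over $\mathcal I$ and over $\{1,\dots,N\}$ differ by a centered variable of variance $\Omega(|\mathcal I|^{-1}-N^{-1})=o(N^{-1})$. This proves (10). Under (C7), the Lindeberg condition gives both the central limit theorem and $|\mathcal I|^{-1}\sum_{\mathcal I}\phi_i^2/\Omega\to1$ in probability. Together with (20), this proves (11). ∎

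### A.6 Proof of Theorem 3

Here $L=1$ and $D^{(1)}=0$. In this proof put
$$\delta^2=s\ell\log^2(2p)/n,\qquad\delta_\Theta^2=(s+s_\Theta)\ell\log^2(2p)/n .$$
By Lemma 1, $\|\Delta\|\le\delta$ with probability $1-O(1/\ell)$. Condition on such a pilot.

Either design condition gives $\mathbb E[(\theta^\top x)^2(v^\top x)^2]\le C\|v\|^2$. Also $|\mathbb E[w(\epsilon+t)-w(\epsilon)\mid x]|\le M|t|$ for all real $t$. Hence
$$\|T_0\|\le C\delta,\qquad\|(H-\Sigma)\theta\|\le C\delta,\qquad|\theta^\top(T_0-\Sigma\Delta)|\le C\delta^2 .$$

Repeat Section A.1 for the thresholded iteration (8), with $\theta$ in place of $\beta_0$. Inequality (13) becomes $\|z+(a-Hz)/M-\theta\|\le q_0\|z-\theta\|+C\delta$. By (14) and $\|\theta\|\le C$, the bound on the sampling error is unchanged. This gives $\mathbb E\|\hat\theta-\theta\|^2\le C\delta_\Theta^2$.

Now $\bar R=\theta^\top(T_0-\Sigma\Delta)+(\hat\theta-\theta)^\top T_0$, so $\mathbb E\bar R^2\le C\delta^2\delta_\Theta^2\prec N^{-1}$. Up to a $\mathcal T$-measurable term,
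$$R=(\hat\theta-\theta)^\top x\,\psi(\tilde\epsilon)+(\theta^\top x)\{\psi(\tilde\epsilon)-\psi(\epsilon)\}.$$
By (14) and $\|\hat\theta-\theta\|_1^2\le Cs_\Theta\|\hat\theta-\theta\|^2$,
$$\mathbb E\,\mathrm{Var}(R\mid\mathcal T)\le C\delta_\Theta^2\{1+s_\Theta\delta^2\log(2p)\}\prec1 .$$
Apply (20) and conclude as in Section A.5. ∎

### A.7 Proof of Theorem 4

The argument uses the second-moment method for mixtures (Ingster and Suslina, 2003). Hiding a perturbation with vanishing moments along a random direction is in the spirit of Diakonikolas et al. (2017).

Put $\delta_0=(s/N)^{1/2}$, and note that $\sigma>\sigma_*>1/2$. Steps 1–5 show that (12) holds with $r_N=\vartheta/2$ whenever $h$ and $\vartheta$ are of the order of fixed powers of $N$ and one of the following holds.

- **(I)** $h\prec\delta_0$, $\ \vartheta\prec h^r$, and $Nh^{2r-3}\le s$.
- **(II)** For some $2\le k\le L$: $\ \delta_0\prec h\prec1$, $\ \vartheta\prec\delta_0^kh^{r-k}$, $\ Nh^{2r-3}\le\min\{s,(p/s)^k\}$, and $N\vartheta^2\prec(p/s)^2$.

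The symbols $\Delta$ and $\delta$ are redefined in these steps.

**Step 1: the hypotheses.** Let $x_1$ be a random sign and let $x_2,\dots,x_p$ be standard normal, all independent. Put $s_0=s-1$. Choose $s_0$ disjoint groups of $B$ coordinates in $\{2,\dots,p\}$, with $B=1$ in case (I) and $B=\lfloor(p-1)/s_0\rfloor$ in case (II).

Independently in each group, give $\Delta$ one nonzero entry $\pm\kappa$, uniformly among the $2B$ choices. Here
$$\nu=(3\ell\sqrt N)^{-1},\qquad\kappa=\nu/\ell^2 .$$
Then $\delta=\|\Delta\|=\kappa\sqrt{s_0}\asymp\delta_0/\ell^3$ and $t=x^\top\Delta\sim N(0,\delta^2)$. Under hypothesis $\iota\in\{0,1\}$, the coefficient vector is $\Delta$ with first entry $\iota\vartheta$. The conditional expectile must therefore be $z=t+\iota\vartheta x_1$.

Let $f$ be the uniform density on $[-5/\sqrt{1-\tau},\,5/\sqrt\tau]$, with height $f_0$. On this interval, $g_0(u)=\int\psi(y-u)f(y)\,dy$ is a quadratic polynomial with $g_0(0)=0$ and $g_0''=\gamma f_0$. Extend it as a polynomial. Define
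$$u_1=\mathbf 1_{[2,3)}-\mathbf 1_{[1,2)},\qquad u_2=\mathbf 1_{[4,5)}-\mathbf 1_{[3,4)},\qquad A(u)=g_0(u)-g_0(u+\vartheta x_1).$$
Given $x_1$, the function $A$ is affine with coefficients $O(\vartheta)$.

Call $x$ exceptional if $|t|>\delta\ell$, an event of negligible probability. For such $x$, let $y-z$ have density $f$ and put $b_\Delta=0$. For all other $x$, give $y$ the density
$$f(y)-\frac{g_0(t)}\tau u_1(y)+\iota\,b_\Delta(x,y),\qquad b_\Delta=\partial_y^2G(x,y)+\frac{Q(x)}\tau u_2(y).\tag{21}$$

To define $G$ and $Q$, fix a smooth $\omega$ supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Write $y'=y-\vartheta x_1$. In case (I), take
$$G=\frac{A(t)}\gamma K_0\Big(\frac{y'-t}h\Big),\qquad Q=0,\qquad K_0(u)=\frac1{J_0!}\frac{d^{J_0}}{du^{J_0}}\{u^{J_0}\omega(u)\},$$
where $J_0$ is a large constant. The function $K_0$ equals one near zero and is orthogonal to polynomials of degree below $J_0$. In case (II), let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard normal law, and take
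$$G=\frac{A(y')}\gamma\Big(\frac{y'}\delta\Big)^k\omega\Big(\frac{y'}h\Big)\frac{\mathrm{He}_k(t/\delta)}{k!},\qquad Q=A(t)\,Q_0(t/\delta),\qquad Q_0(u)=1-\frac{u^k\mathrm{He}_k(u)}{k!}.$$

**Step 2: the laws belong to $\mathcal P_N$.** For non-exceptional $x$, we have $g_0(t)=o(1)$ and $Q=o(1)$, and $G(x,\cdot)$ is supported in $[-1/2,1/2]$. In both cases the bound on $\vartheta$ gives $|\partial_y^jG|=o(h^{r-j})$ for $j\le L+1$. By interpolation, $\partial_y^2G$ has Hölder norm $o(1)$ of order $\alpha$. Each perturbation integrates to zero. So (21) is a density and (C2) holds.

Since $\psi''$ is a point mass of size $\gamma$ at zero, $\int\psi(y-z)\partial_y^2G\,dy=\gamma G(x,z)$. Also $\int\psi(y-z)u_j(y)\,dy=\tau$ for $z\le1$. The integral of $\psi(y-z)$ against (21) is therefore
$$g_0(z)-g_0(t)+\iota\{\gamma G(x,z)+Q(x)\}.$$
This vanishes for $\iota=0$. It vanishes for $\iota=1$ because $\gamma G(x,z)+Q(x)=A(t)$ in both cases. In case (II) this uses $\delta\ell\le h/2$.

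The errors are bounded and the design is isotropic, so (C1)–(C5) hold for large $M$. So does (C7), since $\mathbb E[\psi(\epsilon)^2\mid x]\ge c$ and $\mathbb E\phi^4\le C$.

**Step 3: reduction to a product posterior.** Let $I=[1,3)$. Modify the conditional law of $y$, for every $x$, as follows. Outside $I$, use the density $f+\iota b_\Delta$. Give $I$ the mass $2f_0$. Within $I$, let $y$ be uniform on $[2,3)$ with probability $\Pi(t+\zeta/\ell)$, and uniform on $[1,2)$ otherwise. Here $\zeta$ is an independent standard normal variable, and $\Pi(u)$ is the truncation to $[0,1]$ of
$$\frac12-\frac{g_0(u)-\gamma f_0/(2\ell^2)}{2\tau f_0}.$$
Without truncation, averaging over $\zeta$ reproduces (21) exactly. For non-exceptional $x$, truncation requires $|\zeta|\ge c\ell$. The modification is thus negligible in total variation, even for $N$ observations.

Consider a second experiment. It reveals $Z\sim N(\Delta,\nu^2I_{p-1})$ on the coordinates $2,\dots,p$. Independently given $\Delta$, it also reveals $N$ draws from the modified law conditioned on $y\notin I$. We claim that it can simulate the modified sample, without knowledge of $(\Delta,\iota)$, up to negligible error.

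The event $y\in I$ has probability $2f_0$ whatever $x$, $\Delta$ and $\iota$ are. So we can draw the labels of the observations in $I$, and their covariates, ourselves. Let $X$ be the matrix of their Gaussian covariates. It has at most $N$ rows and $N$ columns, so $\|X\|\le3\sqrt N$ except with probability $e^{-N/2}$. On that event, $\ell^{-2}\mathrm{Id}-\nu^2XX^\top$ is positive semidefinite. Adding centered Gaussian noise with this covariance to $XZ$ gives a $N(X\Delta,\ell^{-2}\mathrm{Id})$ vector. Applying $\Pi$ to its entries generates the responses in $I$, and the revealed draws supply the other observations. This proves the claim.

It now suffices to show that the two mixtures over $\Delta$ in the second experiment have total variation distance $o(1)$. Then (12) follows from the test that compares $\check\mu$ with $\vartheta/2$.

The law of $Z$ is the same under both hypotheses, and $\|Z\|_\infty\le2\nu\ell$ with probability $1-o(1)$. Fix such a $Z$. The posterior of $\Delta$ is a product over groups, with weights proportional to $\exp(\pm\kappa Z_j/\nu^2)$. Since $\kappa|Z_j|/\nu^2\le2/\ell$, each choice has probability $\{1+o(1)\}/(2B)$, uniformly.

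Under $\iota=0$, the draws outside $I$ do not depend on $\Delta$. Let $\Delta,\Delta'$ be independent posterior draws. The conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E(1+\Lambda)^N\le\mathbb Ee^{N|\Lambda|},\qquad\Lambda=\frac{\mathbb E_x\int b_\Delta b_{\Delta'}\,dy}{f_0(1-2f_0)} .\tag{22}$$
We show that this upper bound tends to one. Put $t'=x^\top\Delta'$. The two parts of $b_\Delta$ have disjoint supports, so $\Lambda$ is the sum of a $G$-part and a $Q$-part. In each part we may extend the formulas to exceptional $x$ at negligible cost.

**Step 4: case (I).** Let $\Gamma(u)=\int K_0''(v)K_0''(v+u)\,dv$. Up to a negligible term, $\Lambda$ is a constant multiple of
$$h^{-3}\,\mathbb E_x\big[A(t)A(t')\,\Gamma\big((t-t')/h\big)\big].$$
Thus $N|\Lambda|\le CN\vartheta^2h^{-3}+o(1)=o(s)$ for all $\Delta,\Delta'$.

By Hoeffding's inequality, $\Delta$ and $\Delta'$ differ in at least $s_0/4$ signs, except with probability $e^{-cs}$. The exceptional event contributes $e^{-cs+o(s)}=o(1)$ to (22).

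Off that event, $d=\|\Delta-\Delta'\|$ lies in $[\delta,2\delta]$. The variable $U=t-t'$ is $N(0,d^2)$, and $\mathbb E[A(t)A(t')\mid U]$ is a quadratic polynomial in $U$ with coefficients $O(\vartheta^2)$. The function $\Gamma$ is supported on $[-2,2]$ and is orthogonal to polynomials of degree below $J_0$. Expanding the product of the quadratic and the density of $U$ to order $J_0$ gives
$$N|\Lambda|\le CN\vartheta^2h^{-3}(h/\delta)^{J_0}+o(1).$$
This is $o(1)$ for large $J_0$, because $h\prec\delta$.

**Step 5: case (II).** Let $q=\Delta^\top\Delta'/\delta^2$. Recall that $\mathbb E[\mathrm{He}_i(t/\delta)\mathrm{He}_j(t'/\delta)]=j!\,q^j\mathbf 1\{i=j\}$.

The function $\partial_y^2G$ is $\mathrm{He}_k(t/\delta)$ times a function of $(x_1,y)$ whose squared $L^2(dy)$ norm is at most $C\vartheta^2\delta^{-2k}h^{2k-3}$.

The polynomial $Q_0$ is even and has Gaussian mean zero. Given $x_1$, the even part of $Q$ therefore has size $O(\vartheta)$ and only Hermite degrees at least two. Its odd part has size $O(\vartheta\delta)$. So the $Q$-part of $\Lambda$ is at most $C\vartheta^2(q^2+\delta^2|q|)$ in absolute value. Altogether,
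$$N|\Lambda|\le CE_0|q|^k+CN\vartheta^2(q^2+\delta^4)+o(1),\qquad E_0=N\vartheta^2\delta^{-2k}h^{2k-3}.$$
Condition (II) and $B\asymp p/s$ give
$$N\vartheta^2\le E_0\prec\min(s,B^k),\qquad N\vartheta^2\prec B^2,\qquad\delta^2\le C/B .$$

Let $S$ count the groups in which $\Delta$ and $\Delta'$ select the same coordinate. Then $|q|\le S/s_0$, and $S$ is a sum of independent Bernoulli variables with means at most $2/B$. If $S\le8s_0/B$, then $N|\Lambda|=o(1)$. In all cases $N|\Lambda|\le S/4+o(1)$. Finally,
$$\mathbb E\big[e^{S/4}\mathbf 1\{S>8s_0/B\}\big]\le e^{-6s_0/B}\,\mathbb Ee^S\le e^{-\{6-2(e-1)\}s_0/B}\to0,$$
since $s_0/B\asymp s^2/p\to\infty$. Hence the upper bound in (22) tends to one.

**Step 6: choice of $h$ and $\vartheta$.** As $\alpha\ge1/2$, we have $2r-3\ge2$, so $h\le\delta_0$ implies $Nh^{2r-3}\le s$. Case (I) with $h=N^{-\varepsilon}\delta_0$ and small $\varepsilon$ therefore covers every $\vartheta\prec\delta_0^r$. This gives both lower bounds when the first term of (4) has the largest order.

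Otherwise, some term $\delta_0^kh^{r-k}$ with $h=(\min\{s,(p/s)^k\}/N)^{1/(2r-3)}$ has the order of $\mathcal B_*$ and is polynomially larger than $\delta_0^r$. Then $\delta_0\prec h\prec1$, and
$$1\prec N(\delta_0^kh^{r-k})^2\le Nh^{2r-3}\le(p/s)^k .\tag{23}$$
In particular $1\prec p/s$, so (II) holds with $\vartheta=2N^{-1/2+c}$ for small $c$. This proves (a). If $\alpha\le1$, then $k=2$, and (23) shows that (II) holds for every $\vartheta\prec\mathcal B_*$. This proves the lower bound in (b).

**Step 7: the upper bound in (b).** Return to the notation of Section 5. Here $L=2$, so $\delta\mathcal B(h)\le C\delta^3\le C\delta^r$.

If $p^2/s^2>s$, take $\mathcal K=\{2\}$. Lemma 4 and (20) bound the error by $N^{o(1)}(N^{-1/2}+\delta^r+\delta^2\bar h^\alpha)$ in probability.

If $p^2/s^2\le s$, take $\mathcal K=\emptyset$ and $\tilde h_2=\{p^2/(s^2n)\}^{1/(2\alpha+1)}$. The bound becomes
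$$N^{o(1)}\big(N^{-1/2}+\delta^r+\delta^2\tilde h_2^\alpha+N^{-1/2}\rho^2\tilde h_2^{-1/2}\big),$$
and its last two terms agree up to logarithmic factors.

Since $N^{-1/2}\prec\mathcal B_*$, both bounds equal $N^{o(1)}\mathcal B_*$. All constants are uniform over $\mathcal P_N$. ∎
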